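\documentclass{amsart}
\usepackage{amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A smoothness threshold for the (AHT) differential system]{A sharp
smoothness threshold for tracking the viscosity curve in the
Tikhonov-regularized Arrow--Hurwicz system}
\author{Claude}
\date{Autonomous unpublished manuscript}

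\begin{abstract}
We ask how the smoothness of the objective affects the rate at which the
solutions of the Tikhonov-regularized Arrow--Hurwicz system approach the
viscosity curve. Suppose that the governing operator is reverse Lipschitz, that
the Hessian of the objective is $\gamma$-H\"older continuous, and that the
regularization function is $1/t^{p}$ with $0<p<1$. For finitely many
constraints, we show that the exact worst-case order of the tracking error and
of the velocity is $t^{-\min\{1+p,\,1+p/2+\gamma(1+p)/2\}}$. The order
$t^{-1-p}$ of linear systems is thus guaranteed if and only if
$\gamma\geq p/(1+p)$. The same threshold holds for arbitrary constraint
operators and for general monotone operators. Below it, the structure of the
problem matters. We determine the exact rate for monotone operators, which is
strictly slower, and we show that a constraint operator with continuous spectrum
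can also lower the exponent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Given real Hilbert spaces $X$ and $Y$, a convex differentiable function
$f:X\to\RR$, a bounded linear operator $A:X\to Y$, and $b\in Y$, we are
concerned with the problem
\begin{equation}\tag{P}\label{P}
\min\,\{f(x):Ax=b\}.
\end{equation}
Its primal-dual solutions are the zeros of the monotone operator
\[
T(x,\lambda)=(\nabla f(x)+A^{\ast}\lambda,\;b-Ax)
\]
on $Z=X\times Y$. Adding a vanishing Tikhonov term to the dynamics of Arrow and
Hurwicz \cite{AHU} leads to
\begin{equation}\tag{AHT}\label{AHT}
\begin{cases}
\dot{x}+\nabla f(x)+A^{\ast}\lambda+\eps(t)x=0\\
\dot{\lambda}+b-Ax+\eps(t)\lambda=0,
\end{cases}
\end{equation}
or $\dot z+T_{t}(z)=0$ with $z=(x,\lambda)$ and $T_{t}=T+\eps(t)\id$. The zero
$z_{t}$ of $T_{t}$ describes the \emph{viscosity curve}, and we call
$\norm{z(t)-z_{t}}$ the \emph{tracking error}.

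The comparison of $z(t)$ with $z_{t}$ is a classical route to strong
convergence; see Attouch and Cominetti \cite{AC}, and Cominetti et
al.~\cite{CPS} for convergence under weaker assumptions on $\eps$. Battahi et
al.~\cite{BCNR} studied \eqref{AHT} under the reverse Lipschitz condition
\begin{equation}\tag{L}\label{L}
\norm{T(z)-T(z')}^{2}\geq\alpha\norm{z-z'}^{2}\quad\forall z,z'\in Z,
\end{equation}
where $\alpha>0$. This condition allows $T$ to be a rotation. Assuming
$\eps^{2}+\dot\eps\geq0$ and $2\eps\dot\eps+\ddot\eps\leq0$, they proved that
the tracking error and the velocity are $\OO(\e^{-\rho(t)}+\eps(t))$, where
$\rho(t)=\int_{t_{0}}^{t}\eps$. They left open the sharp rates for
$\eps(t)=1/t^{p}$ with $p\in\ ]0,1[$. In that case, the velocity estimate of
Bo\c{t} and Nguyen \cite{BN} improves $\OO(t^{-p})$ to $\OO(1/t)$. The latter is
also the order obtained in the recent extension to probability measures by
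Bo\c{t} et al.~\cite{BDL}. Tight rates for the residual $\norm{T(z(t))}$ are due
to Suh et al.~\cite{SPR}.

These estimates use neither the second derivatives of $f$ nor the fact that $T$
is a gradient plus a skew-adjoint operator. In this work we ask:
\emph{how smooth must $f$ be for \eqref{AHT} to follow its viscosity curve as
closely as a linear system does, and how much is lost when $f$ is less smooth?}

Let \eqref{L} hold and let $\nabla^{2}f$ be $\gamma$-H\"older continuous near
the solution of \eqref{P}. The answer is expressed by the ratio
\[
Q(t)=\frac{\abs{\dot\eps(t)}^{\gamma}}{\eps(t)}.
\]
Its numerator bounds the change of the Hessian along the viscosity curve in unit
time, and its denominator is the damping supplied by the regularization. If
$AA^{\ast}$ has finite spectrum, for instance if $\dim Y<\infty$, we prove for a
class of slowly vanishing $\eps$ that
\begin{equation}\label{eq:main}
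\norm{z(t)-z_{t}}+\norm{\dot z(t)}
=\OO\Big(\abs{\dot\eps(t)}\big(1+\sqrt{Q(t)}\,\big)\Big)\
\text{as $t\to+\infty$}.
\end{equation}
For arbitrary $A$, and for any monotone operator of the same smoothness
satisfying \eqref{L}, this holds with $\min\{Q,\eps^{-1/2}\}$ in place of
$\sqrt{Q}$.

For $\eps(t)=1/t^{p}$ with $p\in\ ]0,1[$, both estimates are sharp. The order
$t^{-1-p}$ is guaranteed exactly when $\gamma\geq p/(1+p)$. For smaller
$\gamma$, the worst-case order is $t^{-q}$, where
\begin{align*}
q&=1+\tfrac12\big(p+\gamma(1+p)\big)
&&\text{for \eqref{AHT} if $AA^{\ast}$ has finite spectrum};\\
q&=1+\max\{p/2,\ \gamma(1+p)\}&&\text{for general monotone operators}.
\end{align*}
The first exponent is strictly larger than the second, so \eqref{eq:main} cannot
follow from a theory of general monotone flows. Nor can the spectral assumption
be dropped: with infinitely many constraints, \eqref{eq:main} may fail by a
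power of $t$. We do not determine the exact exponent for this last class.

We correct the viscosity curve by a first-order term, as is customary in
adiabatic theory; see Avron et al.~\cite{AFGG}. The main new tool is an
averaging inequality for convex functions along quasi-periodic curves, proved in
the Appendix. Our examples fit a convex function to a prescribed curve, in the
spirit of Bolte and Pauwels \cite{BP}. Whereas the counterexample of \cite{CPS}
relies on an oscillating $\eps$, here $\eps$ is a power of $t$ and the
oscillations come from $f$.

\section{Preliminaries on the viscosity curve}\label{sec2}
All asymptotic relations refer to $t\to+\infty$, and $\phi\asymp\psi$ means that
$\phi=\OO(\psi)$ and $\psi=\OO(\phi)$. Throughout,
$\eps:[t_{0},+\infty[\ \to\ ]0,+\infty[$ is of class $C^{2}$ and satisfies
\begin{equation}\tag{E}\label{E}
\eps(t)\to0,\qquad c(t):=-\dot\eps(t)>0,\qquad
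\limsup_{t\to+\infty}\frac{\abs{\dot c(t)}}{\eps(t)c(t)}<\frac23.
\end{equation}
This covers $1/t^{p}$ for $p\in\ ]0,1[$ and $\eps_{0}/t$ for $\eps_{0}>3$. We
fix $\gamma\in\ ]0,1]$ and put
\[
\delta=c^{\gamma}+\eps=\eps(1+Q).
\]

\begin{lemma}\label{lm:eps}
For large $t$ we have $c\leq\eps^{2}$, so that $\rho\to+\infty$. Let $k>0$, and
let $\psi$ be a finite sum of functions $c^{\beta}\eps^{-\beta'}$ with
$0\leq\beta\leq3k/2$ and $\beta'\geq0$. If $\phi$ is locally absolutely
continuous, $C\geq0$, and $\dot\phi+k\eps\phi\leq C\eps\psi$ for almost all
large $t$, then $\limsup\phi/\psi\leq C_{0}C$, where $C_{0}$ depends only on $k$
and $\eps$.
\end{lemma}
\begin{proof}
Take $\vartheta<2/3$ with $\abs{\dot c}\leq\vartheta\eps c$ for large $t$. Then
$\vartheta\eps^{2}/2-c$ is eventually non-increasing. Its limit is zero because
$c$ is integrable. Hence $c\leq\eps^{2}$, and $1/\eps$ grows at most linearly.
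With $1/C_{0}=k(1-3\vartheta/2)$, we have
$\dot\psi+k\eps\psi\geq\eps\psi/C_{0}$. Therefore
$\e^{k\rho}(\phi-C_{0}C\psi)$ is eventually non-increasing, while
$\e^{k\rho}\psi\to+\infty$.
\end{proof}

In particular, $\eps(t+s)/\eps(t)$ and $c(t+s)/c(t)$ are $1+\OO(\eps(t))$,
uniformly for bounded $s$.

Call an operator $T$ on a Hilbert space $Z$ \emph{$\gamma$-regular} if it is
monotone, is Lipschitz continuous on bounded sets, satisfies \eqref{L}, and has
a zero $\bar z$ near which it is of class $C^{1,\gamma}$. In this case $T_{t}$
is bijective by Minty's theorem, and monotonicity together with \eqref{L} gives
\begin{equation}\label{eq:inv}
\norm{T_{t}(z)-T_{t}(z')}\geq\sqrt\alpha\,\norm{z-z'}.
\end{equation}
Thus $z_{t}-\bar z=\OO(\eps)$. The viscosity curve solves the evolution equation
up to an error $\OO(c)$. The next lemma reduces this error without using a
second derivative of $z_{t}$.

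\begin{lemma}\label{lm:w}
Let $T$ be $\gamma$-regular. For large $t$, the curve
$w(t)=T_{t}^{-1}(z_{t}-z_{t+1})$ is of class $C^{1}$ and, uniformly for bounded
$s$,
\begin{gather*}
w(t)-z_{t}=\OO(c),\qquad\dot w(t)=\OO(c),\\
\dot w(t+s)-\dot w(t)=\OO(c\delta),\qquad\dot w(t)+T_{t}(w(t))=\OO(c\delta).
\end{gather*}
If $Q\to0$ and $\dot c=o(\eps c)$, the last two terms are $o(\eps c)$.
\end{lemma}
\begin{proof}
For $z$ near $\bar z$ and $\eps>0$, the operator $T'(z)+\eps\id$ is strongly
monotone, and its inverse has norm at most $\alpha^{-1/2}$. Hence
$V(z,\eps)=(T'(z)+\eps\id)^{-1}z$ is bounded and $\gamma$-H\"older continuous
for such $z$ and $0<\eps\leq1$. By the implicit function theorem,
$\dot z_{t}=cV(z_{t},\eps)=\OO(c)$. It follows that
\[
\dot z_{t+s}-\dot z_{t}=\OO\big(c^{1+\gamma}+\abs{c(t+s)-c(t)}\big)
=\OO(c\delta).
\]
So $m(t)=z_{t+1}-z_{t}$ satisfies $m-\dot z_{t}=\OO(c\delta)$ and
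$\dot m=\OO(c\delta)$, and \eqref{eq:inv} gives $w-z_{t}=\OO(c)$. Applying the
implicit function theorem to $T_{t}(w)=-m$, we get
\[
\dot w=cV(w,\eps)-(T'(w)+\eps\id)^{-1}\dot m=\dot z_{t}+\OO(c\delta).
\]
Since $\dot w+T_{t}(w)=\dot w-m$, the estimates follow. Under the additional
hypotheses, each $\OO(c\delta)$ above is $o(\eps c)$.
\end{proof}

\section{The (AHT) system as a monotone flow}\label{sec3}
Our assumptions on \eqref{P} are the following:
\begin{enumerate}[({A}1)]
\item $f$ is convex, and $\nabla f$ is Lipschitz continuous on bounded sets;
\item $A$ is linear and bounded, and $b\in Y$;
\item $T$ satisfies \eqref{L} and has a zero $\bar z=(\bar x,\bar\lambda)$;
\item $f$ is of class $C^{2,\gamma}$ near $\bar x$.
\end{enumerate}
They make $T$ a $\gamma$-regular operator, and this section uses nothing more.
For any such operator, $\dot z+T_{t}(z)=0$ has a unique global solution for each
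initial value. We recall from \cite[Lemma 2.2 and Proposition 2.6]{BN} that it
is bounded and satisfies
\begin{gather}
\frac{\d}{\d t}\norm{\dot z}^{2}+2\eps\norm{\dot z}^{2}
\leq c\,\frac{\d}{\d t}\norm{z}^{2}\quad\text{a.e.},\label{eq:vel}\\
\norm{\dot z(t)}=\OO\Big(\e^{-\rho(t)}\Big(1+\int_{t_{0}}^{t}\e^{\rho}c\Big)\Big)
=\OO(c/\eps).\label{eq:BN}
\end{gather}
The last equality follows from Lemma \ref{lm:eps}. As
$\dot z=T_{t}(z_{t})-T_{t}(z)$, we also have
\begin{equation}\label{eq:equiv}
\norm{\dot z(t)}\asymp\norm{z(t)-z_{t}}.
\end{equation}
Finally, strong monotonicity of $T_{t}$ shows that for every $C^{1}$ curve
$\hat z$,
\begin{equation}\label{eq:contr}
\frac{\d}{\d t}\norm{z-\hat z}+\eps\norm{z-\hat z}
\leq\norm{\dot{\hat z}+T_{t}(\hat z)}\quad\text{a.e.}
\end{equation}

\begin{theorem}\label{th:mon}
Let $T$ be $\gamma$-regular and let $z$ solve $\dot z+T_{t}(z)=0$. Then
\[
\norm{z(t)-z_{t}}+\norm{\dot z(t)}
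=\OO\big(c\,(1+\min\{Q,\eps^{-1/2}\})\big).
\]
If, in addition, $Q\to0$ and $\dot c=o(\eps c)$, then
\begin{equation}\label{eq:profile}
z(t)-z_{t}=\dot\eps(t)\,T'(\bar z)^{-2}\bar z+o(c).
\end{equation}
\end{theorem}
\begin{proof}
Use \eqref{eq:contr} with the curve $w$ of Lemma \ref{lm:w}, and apply Lemma
\ref{lm:eps} with $k=1$. We take $\psi=c\delta/\eps$ if $\gamma\leq1/2$.
Otherwise $\delta\asymp\eps$, and we take $\psi=c$. In both cases,
\begin{equation}\label{eq:first}
\norm{z-w}=\OO(c\delta/\eps)=\OO(c(1+Q)).
\end{equation}
Next, let $\chi=\norm{z}^{2}-\norm{z_{t}}^{2}$, which is $\OO(c/\eps)$ by
\eqref{eq:BN} and \eqref{eq:equiv}. By \eqref{eq:vel}, the function
$\phi=\norm{\dot z}^{2}-c\chi$ satisfies
\[
\dot\phi+2\eps\phi\leq c\,\frac{\d}{\d t}\norm{z_{t}}^{2}
-(\dot c+2\eps c)\chi=\OO(c^{2}).
\]
Lemma \ref{lm:eps} yields $\norm{\dot z}^{2}=\phi+c\chi=\OO(c^{2}/\eps)$. With
\eqref{eq:equiv} and \eqref{eq:first}, this proves the first assertion.

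Under the additional hypotheses, \eqref{eq:contr} and Lemmas \ref{lm:eps} and
\ref{lm:w} give $z-w=o(c)$. The operator $T'(\bar z)$ is invertible, being a
norm limit of operators with uniformly bounded inverses. Hence
\[
T'(\bar z)(w-z_{t})+o(c)=T_{t}(w)-T_{t}(z_{t})=z_{t}-z_{t+1}
=-c\,T'(\bar z)^{-1}\bar z+o(c),
\]
and \eqref{eq:profile} follows.
\end{proof}

\begin{remark}
If $\bar z\neq0$, then \eqref{eq:profile} shows that no amount of smoothness
improves on the order $\abs{\dot\eps}$. Moreover,
$\norm{z_{t}-\bar z}\asymp\norm{T(z_{t})}\asymp\eps$ and
$c/\sqrt\eps=o(\eps)$, so that $\norm{z(t)-\bar z}\asymp\eps(t)$. The estimate
of \cite{BCNR} for the distance to $\bar z$ is therefore exact.
\end{remark}

\section{Sharp rate estimates}\label{sec4}

\subsection{Constraint operators with finite spectrum}
Estimate \eqref{eq:first} allows the error of Lemma \ref{lm:w} to be fully
resonant with the oscillations of the system. We now use the convexity of $f$ to
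bound the energy that it can supply, whatever the amplitude of the oscillations.

\begin{theorem}\label{th:main}
Assume \textup{(A1)--(A4)} and \eqref{E}, and suppose that $AA^{\ast}$ has
finite spectrum. Then every solution of \eqref{AHT} satisfies
\[
\norm{z(t)-z_{t}}^{2}+\norm{\dot z(t)}^{2}
=\OO\Big(\abs{\dot\eps(t)}^{2}
+\frac{\abs{\dot\eps(t)}^{2+\gamma}}{\eps(t)}\Big).
\]
\end{theorem}
\begin{proof}
Regard $f$ as a function on $Z$ that does not depend on $\lambda$. Then
$T=\nabla f+J+(0,b)$, where $J(x,\lambda)=(A^{\ast}\lambda,-Ax)$ is
skew-adjoint. The non-zero spectrum of $-J^{2}$ consists of finitely many
eigenvalues $\omega_{j}^{2}$ with $\omega_{j}>0$. On the corresponding
eigenspaces,
\[
\e^{-sJ}=\cos(\omega_{j}s)\id-\omega_{j}^{-1}\sin(\omega_{j}s)J.
\]
Let $n$, $a$, and $\mathbf e$ be as in Lemma \ref{lm:avg} for these frequencies
(for an arbitrary frequency if $J=0$). Let $\Pi$ be the orthogonal projection
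onto $\ker J$. For functions of $s\in[0,n]$, define
\[
\MM\phi=\int_{0}^{n}a(s)\phi(s)\d s,\qquad
\FF\phi=\MM\big(\e^{sJ}(\id-\Pi)\phi\big).
\]
The map $\FF$ commutes with $J$ and annihilates affine functions of $s$. Below,
$\eps$, $c$, and $\delta$ are evaluated at $t$ unless stated otherwise, and all
estimates are uniform in $s\in[0,n]$.

\emph{Step 1: the energy.} With $w$ as in Lemma \ref{lm:w}, put
\begin{gather*}
\ell(s)=w(t)+s\dot w(t),\qquad W(t)=\FF w(t+\cdot),\\
\tilde w(t,s)=w(t+s)-\e^{-sJ}W(t),\qquad u(t,s)=z(t+s)-\tilde w(t,s).
\end{gather*}
By that lemma, $w(t+s)-\ell(s)$, $W$, and $\dot W$ are $\OO(c\delta)$. By
\eqref{eq:first}, $\eps u=\OO(c\delta)$. Let
\[
g(s)=\nabla f(z(t+s))-\nabla f(\ell(s)),\qquad\Gamma=(\MM\norm{g}^{2})^{1/2}.
\]
Subtracting the equations for $z$ and $w$, we obtain
\begin{equation}\label{eq:u}
\partial_{s}u+Ju+g=\OO(c\delta),\qquad
R:=\partial_{t}u+Ju+\eps u+g=\OO(c\delta).
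\end{equation}
The energy $E(t)=\MM\norm{u(t,\cdot)}^{2}$ satisfies
\begin{equation}\label{eq:E}
\tfrac12\dot E+\eps E=-\MM\ip{g}{u}+\MM\ip{R}{u}.
\end{equation}

\emph{Step 2: the resonant term.} Set $y(s)=\e^{-sJ}\FF u$ and $k=\MM\Pi u$. The
weight $a$ is bounded away from zero. So the first relation in \eqref{eq:u}
shows that $\e^{sJ}u$ differs from its mean $\FF u+k$ by $\OO(\Gamma+c\delta)$.
For $v(s)=z(t+s)-\ell(s)=u+\OO(c\delta)$, this gives
\begin{equation}\label{eq:dec}
v=y+k+d,\qquad d=\OO(\Gamma+c\delta).
\end{equation}
By \eqref{AHT}, we have
\[
R=-(0,b)-(\eps(t+s)-\eps)z(t+s)-\nabla f(\ell)-(\partial_{t}+J+\eps)\tilde w.
\]
Since $\FF\tilde w(t,\cdot)=0$ for all $t$, the map $\FF$ annihilates the last
term. Furthermore, \eqref{E} and \eqref{eq:BN} give
$(\eps(t+s)-\eps)z(t+s)=-cs\,z(t)+\OO(\eps c)$. Hence
$\FF R=-\FF\nabla f(\ell)+\OO(\eps c)$, and
\[
\MM\ip{R}{y}=\ip{\FF R}{\FF u}=-\MM\ip{\nabla f(\ell)}{y}+\OO(c^{2}\delta).
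\]
Inserting this and \eqref{eq:dec} into \eqref{eq:E}, we find
\begin{equation}\label{eq:E2}
\tfrac12\dot E+\eps E=-I+\OO\big(c^{2}\delta+c\delta(\Gamma+\norm{k})\big),
\end{equation}
where $I=\MM\big(\ip{g}{v}+\ip{\nabla f(\ell)}{y}\big)$.

\emph{Step 3: a lower bound for $I$.} Let
$D(z',z)=f(z')-f(z)-\ip{\nabla f(z)}{z'-z}$, and let $L>0$ be a Lipschitz
constant of $\nabla f$ on the unit ball around $\bar z$. For $z,z'$ close to
$\bar z$,
\begin{equation}\label{eq:BH}
\frac1{2L}\norm{\nabla f(z')-\nabla f(z)}^{2}\leq D(z',z)
\leq\frac L2\norm{z'-z}^{2}.
\end{equation}
This is the local form of \cite[Theorem 18.15]{BC}; the left inequality follows
by making one gradient step of length $1/L$ from $z'$ for the non-negative
function $D(\cdot,z)$. All points used below tend to $\bar z$. First,
\[
\ip{g}{v}=D(\ell+v,\ell)+D(\ell,\ell+v)\geq D(\ell+v,\ell)+\frac{\norm{g}^{2}}{2L}.
\]
For $\theta\in\ ]0,1/2]$, the point $\ell+\theta(y+k)$ is a convex combination
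of $\ell+v$ and $\ell-\theta d/(1-\theta)$, with weights $\theta$ and
$1-\theta$. Therefore
\[
\theta D(\ell+v,\ell)\geq D(\ell+\theta(y+k),\ell)-L\theta^{2}\norm{d}^{2}.
\]
We also have the identity
\begin{multline*}
D(\ell+\theta(y+k),\ell)+\theta\ip{\nabla f(\ell)}{y}\\
=D(\ell+\theta k,\ell)+\big[f(\ell+\theta k+\theta y)-f(\ell+\theta k)\big].
\end{multline*}
Since $Jk=0$, condition \eqref{L} and \eqref{eq:BH} give
$D(\ell+\theta k,\ell)\geq\alpha\theta^{2}\norm{k}^{2}/(2L)$. To treat the
bracket, write $y(s)=S\mathbf e(s)$, where $S$ is linear and
$\norm{S}=\OO(\norm{\FF u})=o(1)$. The function
\[
h(s,\xi)=f(\ell(s)+\theta k+\theta S\xi)-f(\ell(s)+\theta k)
\]
is convex in $\xi$ and vanishes at $\xi=0$. As $\ell$ is affine with slope
$\OO(c)$, assumption (A4) shows that $h(\cdot,\xi)$ is within
$\OO(c^{2+\gamma})$ of its quadratic Taylor polynomial, uniformly for bounded
$\xi$. By Lemma \ref{lm:avg}, the mean of the bracket is at least
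$-Cc^{2+\gamma}$. Altogether,
\[
I\geq\frac{\Gamma^{2}}{2L}+\frac{\alpha\theta}{2L}\norm{k}^{2}
-C\theta(\Gamma^{2}+c^{2}\delta^{2})-\frac C\theta c^{2+\gamma},
\]
with $C$ independent of $\theta$ and of large $t$.

\emph{Step 4: conclusion.} Fix $\theta$ with $C\theta\leq1/(4L)$. Young's
inequality turns \eqref{eq:E2} into $\dot E+2\eps E\leq C'c^{2}\delta$, and
Lemma \ref{lm:eps} gives $E=\OO(c^{2}\delta/\eps)$. Hence, for each large $t$,
there is $s\in[0,n]$ with $\norm{(z-w)(t+s)}=\OO(c\sqrt{\delta/\eps})$. By
\eqref{eq:contr}, the function $\norm{z-w}$ increases by at most $\OO(c\delta)$
on $[t+s,t+n]$. The same bound therefore holds at $t+n$. We conclude by means of
$w-z_{t}=\OO(c)$ and \eqref{eq:equiv}.
\end{proof}

\subsection{The case $\eps(t)=1/t^{p}$}
For $p\in\ ]0,1[$, we have $c=pt^{-1-p}$ and $Q\asymp t^{p-\gamma(1+p)}$. By
\eqref{eq:equiv}, the following statements about the tracking error also hold
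for the velocity.

\begin{theorem}\label{th:power}
Let $\eps(t)=1/t^{p}$ with $p\in\ ]0,1[$ and $t_{0}>0$. If
$\gamma\geq p/(1+p)$, the tracking error is $\OO(t^{-1-p})$ for every
$\gamma$-regular operator. This order is attained whenever $T$ is affine and
$\bar z\neq0$.

If $0<\gamma<p/(1+p)$, put
\[
q_{1}=1+\tfrac12\big(p+\gamma(1+p)\big),\qquad
q_{2}=1+\max\{p/2,\gamma(1+p)\},
\]
so that $q_{2}<q_{1}<1+p$. Then:
\begin{enumerate}[(i)]
\item Under \textup{(A1)--(A4)}, the tracking error is $\OO(t^{-q_{1}})$ if
$AA^{\ast}$ has finite spectrum. For some such problem with $X=\RR^{2}$ and
$Y=\RR$, every solution satisfies $\norm{z(t)-z_{t}}\asymp t^{-q_{1}}$.
\item For every $\gamma$-regular operator, the tracking error is
$\OO(t^{-q_{2}})$. For some such operator on $\RR^{3}$, every solution satisfies
$\norm{z(t)-z_{t}}\asymp t^{-q_{2}}$.
\item There are $q<q_{1}$ and a problem satisfying \textup{(A1)--(A4)}, with
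$\dim Y=\infty$, for which every solution satisfies
$\norm{z(t)-z_{t}}\asymp t^{-q}$.
\end{enumerate}
\end{theorem}

The upper bounds and the assertion on affine operators follow from Theorems
\ref{th:mon} and \ref{th:main}. The three examples are constructed in the next
section.

\section{Examples of slow tracking}\label{sec5}
Let $\eps(t)=1/t^{p}$ and $0<\gamma<p/(1+p)$. We write $\phi=\OO_{\ast}(\psi)$
if $\phi$ is smooth for large $t$, and $\phi$ and each of its derivatives are
$\OO(\psi)$. Fix a smooth function $\chi:[0,+\infty[\ \to[0,1]$ that equals $1$
on $[0,1]$ and $0$ on $[2,+\infty[$.

\subsection{Fitting an objective to a curve}
Let $\Omega$ be a bounded, self-adjoint, invertible operator on a real Hilbert
space $H$. We take
\[
X=\RR\times H,\qquad Y=H,\qquad A(\xi,v)=\Omega v,\qquad b=0,
\]
and use the coordinate $s=1-\xi$. Choose $\varphi\in C^{2,1}(\RR)$ with
$1/2\leq\varphi''\leq2$ and $\varphi'(s)=s-2s^{2}+p\,s_{+}^{1+1/p}$ near $0$.
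Define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''(\tau)=2\min\{\tau,1\}$.
The function
\[
f_{0}=\varphi(s)+\beta\big(\sqrt{s^{2}+\norm{v}^{2}}\,\big)
\]
has a bounded and Lipschitz continuous Hessian. In a direction $(s',v')$, it
satisfies
\begin{equation}\label{eq:base}
D^{2}f_{0}\geq\tfrac12\abs{s'}^{2}+\min\{\abs{s},1\}\norm{v'}^{2}.
\end{equation}

Let $r$ be a positive multiple of a power of $t$ with $c=\OO(r)$ and
$r=\OO(c/\sqrt\eps)$. Given a curve $\lambda=\OO_{\ast}(r)$ in $H$, put
\[
y=\Omega^{-1}(\dot\lambda+\eps\lambda),\quad
\varrho=\sqrt{\eps^{2}+\norm{y}^{2}},\quad
G=-(\dot y+\eps y+\Omega\lambda)-\varrho y.
\]
Note that $\eps(\varrho-\eps)=\OO_{\ast}(r^{2})$. Let $T^{0}$ be the operator
associated with $f_{0}$. Since $c=p\eps^{1+1/p}$, the curve
$\hat z=(1-\eps,y,\lambda)$ satisfies, for large $t$,
\begin{equation}\label{eq:defect}
\dot{\hat z}+T^{0}(\hat z)+\eps\hat z=-\big(\eps(\varrho-\eps),\,G,\,0\big).
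\end{equation}
We cancel the right-hand side by perturbing $f_{0}$, reading time off the
coordinate $s$. A smooth real function $P(t,v)$, defined for large $t$ and
$v\in H$, is called a \emph{block of time scale} $\Theta=t^{\eta}$, where
$0\leq\eta<1$, if uniformly in $v$,
\begin{equation}\label{eq:block}
\norm{\partial_{t}^{i}D_{v}^{j}P}
=\OO\big(c^{2+\gamma-j}\,\Theta^{2+\gamma-i-j}\big)\quad\text{for $i+j\leq3$}.
\end{equation}

\begin{lemma}\label{lm:fit}
Suppose that $\norm{(\dot y,\dot\lambda)}\asymp r$ and
$\ip{\dot G}{y}=\OO_{\ast}(c^{2+\gamma})$. Let $P$ be a finite sum of blocks
such that, for large $t$ and uniformly in $v$,
\begin{enumerate}[(a)]
\item $P(t,y(t))=\ip{G(t)}{y(t)}$ and $\nabla_{v}P(t,y(t))=G(t)$;
\item $D_{v}^{2}P\geq-\frac12\eps\id$;
\item $\norm{D_{v}P}+\norm{\partial_{t}D_{v}P}=o(c\sqrt\eps)$.
\end{enumerate}
Then there is a function $f$ satisfying \textup{(A1)--(A4)} for which every
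solution of \eqref{AHT} satisfies $\norm{z(t)-z_{t}}\asymp r(t)$.
\end{lemma}
\begin{proof}
For large $t_{1}$, let $\chi_{1}(t)=1-\chi(t/t_{1})$ and
\[
\Phi(t)=\int_{t}^{\infty}\chi_{1}\,
\big(\ip{\dot G}{y}-c\eps(\varrho-\eps)\big)\d\tau.
\]
The integrand is $\OO_{\ast}(c^{2+\gamma})$, because
$cr^{2}=\OO(c^{3}/\eps)=\OO(c^{5/2})$ and $\gamma<1/2$. So $\Phi=o(\eps^{2})$,
and the derivatives of $\Phi$ satisfy \eqref{eq:block} with $\Theta=1$.
Multiplication by $\chi_{1}$ preserves \eqref{eq:block}, (b), and (c), with
constants independent of $t_{1}$. Define $f=f_{0}$ for $s\leq0$ and
\[
f=f_{0}+\chi_{1}(t)P(t,v)+\Phi(t),\qquad t=s^{-1/p},\quad\text{for $s>0$}.
\]

\emph{Smoothness.} We have $\partial_{s}=-c^{-1}\partial_{t}$. Hence
$\partial_{s}^{i}$ is a combination of the $\partial_{t}^{i'}$, $1\leq i'\leq i$,
with coefficients $\OO(c^{-i}t^{i'-i})$. Consider one block, or $\Phi$, and put
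$\ell=c\Theta$. This is an increasing power function of $s$, and $\ell=o(s)$.
The derivatives of order $j\in\{1,2,3\}$ in $(s,v)$ are
$\OO(\ell^{2+\gamma-j})$, so the extension by zero is of class $C^{2}$. Take two
points at distance $h$, and let $s>0$ be the larger of their first coordinates,
assumed small. If $h\geq\ell(s)$, the Hessians differ by $\OO(\ell(s)^{\gamma})$.
Otherwise $\ell\asymp\ell(s)$ on the segment joining the points, and the
Hessians differ by $\OO(\ell(s)^{\gamma-1}h)$. Both bounds are
$\OO(h^{\gamma})$. Thus (A4) holds at $(\xi,v)=(1,0)$, and $D^{2}f$ is bounded
on $X$.

\emph{Convexity.} The Hessian of $f-f_{0}$ vanishes unless $0<s<\eps(t_{1})$.
There, by (b) and (c), it is at least
\[
-o(1)\abs{s'}^{2}-o(1)\sqrt s\,\abs{s'}\norm{v'}-\tfrac12s\norm{v'}^{2}
\quad\text{as $t_{1}\to+\infty$}.
\]
By \eqref{eq:base}, we have $D^{2}f\geq\abs{s'}^{2}/4$ once $t_{1}$ is large.

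\emph{Condition \eqref{L}.} We use that $\nabla f$ is globally Lipschitz
continuous. As $\Omega$ is invertible, the third component of $T(z)-T(z')$
controls the increment of $v$. As $\partial_{\xi}^{2}f\geq1/4$, the first
component then controls the increment of $\xi$. The second one finally controls
the increment of $\lambda$. The zero of $T$ is $(1,0,0)$.

\emph{The rate.} Differentiating the first identity in (a) and using the second
gives $(\partial_{t}P)(t,y(t))=\ip{\dot G}{y}$. Since
$\partial_{\xi}=c^{-1}\partial_{t}$, the gradient of $f-f_{0}$ along $\hat z$ is
$(\eps(\varrho-\eps),G)$ for $t\geq2t_{1}$. By \eqref{eq:defect}, $\hat z$
solves \eqref{AHT} for these $t$. Now \eqref{eq:equiv} gives
$\norm{\hat z-z_{t}}\asymp\norm{\dot{\hat z}}\asymp r$. By \eqref{eq:contr}, any
other solution is within $\OO(\e^{-\rho})=o(r)$ of $\hat z$.
\end{proof}

\subsection{Examples in dimension three}
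Let $H=\RR$, $\Omega=1$, and $\lambda=r\sin t$. Then
$y=r\cos t+\OO_{\ast}(\eps r)$, so that $G=\OO_{\ast}(\eps r)$ and
$\norm{(\dot y,\dot\lambda)}\asymp r$.

\begin{proof}[Proof of Theorem \ref{th:power}\,(i)]
Take $r=c\sqrt Q\asymp t^{-q_{1}}$. Then $\eps r^{2}=c^{2+\gamma}$, and hence
$\dot Gy=\OO_{\ast}(c^{2+\gamma})$. For $\Lambda\geq2$, let
\[
P(t,v)=G(t)\,v\,\chi\big(\abs{v}/(\Lambda r(t))\big).
\]
Property (a) is clear. We have
$\partial_{t}^{i}\partial_{v}^{j}P=\OO(\eps r^{2-j})=\OO(c^{2+\gamma-j})$, so
$P$ is a block of time scale $1$. Property (c) holds because
$\eps r=c^{1+\gamma/2}\sqrt\eps$. Finally,
$\abs{\partial_{v}^{2}P}\leq C\eps/\Lambda$ with $C$ independent of $\Lambda$,
which gives (b) for large $\Lambda$. Lemma \ref{lm:fit} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}\,(ii)]
Take $r=\eta c\min\{Q,\eps^{-1/2}\}\asymp t^{-q_{2}}$ with $\eta\in\ ]0,1]$. Let
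$\chi_{1}$ be as in the proof of Lemma \ref{lm:fit}. Define $T=T^{0}$ for
$s\leq0$ and
\[
T=T^{0}+\chi_{1}\cdot\big(\eps(\varrho-\eps),G,0\big)\big|_{t=s^{-1/p}}
\quad\text{for $s>0$}.
\]
As a function of $t$, the added term is $\OO_{\ast}(\eps r)$, uniformly in
$\eta$. Since $\eps r\leq c^{1+\gamma}$, its first two derivatives in $s$ are
$\OO(c^{\gamma})$ and $\OO(c^{\gamma-1})$. As in Lemma \ref{lm:fit}, it follows
that $T$ is Lipschitz continuous and of class $C^{1,\gamma}$. Since also
$\eps r\leq\eta c\sqrt\eps$, the first derivative has norm at most
$C\eta\sqrt s$. By \eqref{eq:base}, the quadratic form of $T'$ is at least
$\abs{s'}^{2}/4$ for small $\eta$, so $T$ is monotone. By \eqref{eq:defect},
$\hat z$ is a solution for large $t$. Condition \eqref{L} and the rate now
follow as in Lemma \ref{lm:fit}.
\end{proof}

\subsection{An example with continuous spectrum}
A continuous spectrum allows the plane of oscillation to turn slowly without any
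force. Near the curve, time can then be read off $v$ as well as $s$. We use this
to move most of the oscillation of $P$ into the variable $v$, where it costs
less smoothness.

\begin{proof}[Proof of Theorem \ref{th:power}\,(iii)]
For small $\kappa>0$, put
\[
N=t^{\kappa},\qquad\nu=N^{-16/\gamma},\qquad B=N^{16}\nu^{-2},\qquad
r=c\sqrt{NQ}.
\]
Then $\eps r^{2}=Nc^{2+\gamma}$ and $r\asymp t^{-q_{1}+\kappa/2}$. Call a
quantity \emph{tame} if it is $\OO(N^{m})$, with $m$ depending only on $\gamma$.
Only finitely many exponents $m$ occur below. We may therefore fix $\kappa$ so
small that all the tame quantities we meet are negligible compared with
$1/\eps$, $t\eps$, $c^{-\gamma/2}$, and $\sqrt Q$, each of which grows like a
positive power of $t$. In particular, $r=\OO(c/\sqrt\eps)$. It remains to verify
the hypotheses of Lemma \ref{lm:fit}.

\emph{Step 1: the curve.} Let $H=L^{2}([1/2,3/2];\mathbb C)$. We write
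$(\cdot|\cdot)$ for its Hermitian product, linear in the first argument, and use
$\ip{\cdot}{\cdot}=\re(\cdot|\cdot)$ as the real inner product. Let $\Omega$ be
multiplication by the variable $\omega$. Take a real, even, smooth function
$\psi$ of unit $L^{2}$-norm with support in $[-1/2,1/2]$, and set
\[
\psi_{t}(\omega)=\nu^{-1/2}\psi\big((\omega-1)/\nu\big),\qquad
\lambda=-\ii r\e^{\ii t\Omega}\psi_{t}.
\]
The $j$th time derivative of $\psi_{t}$ is $\OO(t^{-j})$. Hence
$y=r\e^{\ii t\Omega}(\psi_{t}+\tilde\psi_{t})$, where $\tilde\psi_{t}$ is
supported in $\abs{\omega-1}\leq\nu$ and has $j$th derivative
$\OO(\eps t^{-j})$ for $j\geq0$. It follows that
$\norm{(\dot y,\dot\lambda)}\asymp r$, that $\norm{y}/r=1+\OO_{\ast}(\eps)$, and
that
\[
\dot y=\ii\Omega y+\OO_{\ast}(r/t),\qquad
\Omega\lambda=-\ii\Omega y+\eps y+\OO_{\ast}(r/t+\eps^{2}r).
\]
Using $\varrho=\eps+\OO_{\ast}(r^{2}/\eps)$ and $\ip{\ii\Omega y}{y}=0$, we
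deduce
\begin{equation}\label{eq:G}
G=-3\eps y+\OO_{\ast}(\eps r/N),\qquad
\ip{\dot G}{y}=\OO_{\ast}(\eps r^{2}/N)=\OO_{\ast}(c^{2+\gamma}).
\end{equation}

\emph{Step 2: moving coordinates.} The unit vector $n=\e^{-\ii t}y/\norm{y}$ has
$j$th derivative $\OO(\nu^{j})$, and
$\dot n=\ii\e^{\ii t(\Omega-1)}(\Omega-1)\psi_{t}+o(\nu)$. Since $\psi$ is even,
$(\Omega-1)\psi_{t}$ is orthogonal to $\psi_{t}$. So $d=\dot n-(\dot n|n)n$
satisfies $\norm{d}\asymp\nu$. The vector $n_{1}=\nu d/\norm{d}^{2}$ has $j$th
derivative $\OO(\nu^{j})$. It satisfies $(n|n_{1})=0$ and $(\dot n|n_{1})=\nu$,
whence $(n|\dot n_{1})=-\nu$. For $k\in H$, put
\[
u=(k|n),\quad w=\frac{k-un}{\nu},\quad\mu=(w|n_{1})=\frac{(k|n_{1})}{\nu},\quad
\zeta=\re\frac\mu u\ \ (u\neq0).
\]
At fixed $k$ in a bounded set, $\partial_{t}^{j}u=\OO(\nu^{j})$, while
$\partial_{t}^{j}w$ and $\partial_{t}^{j}\mu$ are $\OO(\nu^{j-1})$. Writing
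$k=un+\nu w$, we also find $\partial_{t}\mu=-u+\OO(\nu\norm{w})$.

Let $\Lambda\geq2$ be a constant. On the set
\[
\mathcal D=\{1/N\leq\abs{u}\leq2\Lambda,\ \norm{w}\leq2N\},
\]
we have $\partial_{t}^{j}(1/u)=\OO(N(\nu N)^{j})$ and
$\partial_{t}^{j}(u/\bar u)=\OO((\nu N)^{j})$. Leibniz's rule and the identity
$2u\zeta=\mu+\bar\mu u/\bar u$ give, on $\mathcal D$,
\begin{equation}\label{eq:phase}
\begin{aligned}
\partial_{t}^{j}(t+\zeta)&=\OO(\nu N^{3})=\OO(N^{-j})&&(1\leq j\leq3),\\
\partial_{t}^{j}(u\zeta)&=\OO(N^{1-j})&&(0\leq j\leq3).
\end{aligned}
\end{equation}

\emph{Step 3: the blocks.} Let $\phi(\tau)=(\tau-2)\e^{-1/(\tau-2)}$ for
$\tau>2$, and $\phi(\tau)=0$ otherwise. This function is smooth, and $\phi'$ and
$\phi''$ are positive on $]2,+\infty[$. Also,
$\phi^{(j)}(\tau)=\OO(\tau^{1-j})$ as $\tau\to+\infty$. With
$\sigma=(12\Lambda)^{-2}$, define the following functions of $(t,k)$:
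\begin{align*}
h_{1}&=-3\re(u\e^{-\ii t})\,\chi(N\abs{u})\,\chi(\norm{w}/N),\\
h_{2}&=-3\re\big(u(1+\ii\zeta)\e^{-\ii(t+\zeta)}\big)
\big(\chi(\abs{u}/\Lambda)-\chi(N\abs{u})\big)\chi(\norm{w}/N),\\
h_{3}&=N^{15}\norm{w}^{2}(1+\sigma\abs{u}^{2})\,\chi(\norm{k}/(3\Lambda)),\\
h_{4}&=B\,\phi(\norm{k})\,\chi(\norm{k}/(\Lambda B)).
\end{align*}
They are smooth, and $h_{2}$ is supported in $\mathcal D$. By Step 2, for
$0\leq i\leq3$,
\begin{gather*}
\partial_{t}^{i}h_{1}=\OO(1/N),\qquad\partial_{t}^{i}h_{2}=\OO(N^{1-i}),\\
\partial_{t}^{i}h_{3}=\OO(N^{15}\nu^{i-2}),\qquad
\partial_{t}^{i}h_{4}=\OO(B^{2}t^{-i}).
\end{gather*}
Since $N^{16}=\nu^{-\gamma}$, this yields
$N\partial_{t}^{i}h_{l}=\OO(\Theta_{l}^{2+\gamma-i})$ for the tame scales
$(\Theta_{1},\dots,\Theta_{4})=(1,N,1/\nu,NB)$.

Put $P_{l}(t,v)=\eps r^{2}h_{l}(t,v/r)$. All derivatives of $h_{l}$ in $(t,k)$
of order at most three are tame, and so is $\norm{k}$ on its support. Consider
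$\partial_{t}^{i}D_{v}^{j}P_{l}$ with $i+j\leq3$. If $j=0$, it equals
$c^{2+\gamma}N\partial_{t}^{i}h_{l}$ plus $c^{2+\gamma}/t$ times a tame
quantity. If $j\geq1$, it is $c^{2+\gamma}r^{-j}$ times a tame quantity, and
$r^{-j}\leq c^{-j}/\sqrt Q$. In both cases \eqref{eq:block} holds, so $P_{l}$ is
a block of time scale $\Theta_{l}$.

Finally, let
\[
G_{1}=G+3\eps r\,y/\norm{y},\qquad P_{5}=\ip{G_{1}}{v}\,\chi(\norm{v}/(2r)).
\]
By \eqref{eq:G}, $G_{1}=\OO_{\ast}(\eps r/N)$. Hence $P_{5}$ is a block of time
scale $1$, and $D_{v}^{2}P_{5}=o(\eps)$. We take $P=P_{1}+\dots+P_{5}$. The
left-hand side of (c) is at most $\eps r=c^{1+\gamma/2}\sqrt{N\eps}$ times a
tame quantity, so (c) holds.

\emph{Step 4: properties (a) and (b).} Let $h=h_{1}+\dots+h_{4}$ and
\[
h_{0}=-3\re(u\e^{-\ii t})\chi(\abs{u}/\Lambda),\qquad S=h_{1}+h_{2}-h_{0}.
\]
For fixed $t$, the pair $(u,w)$ is a system of linear coordinates on $H$. As
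$(1+\ii\zeta)\e^{-\ii\zeta}=1+\OO(\zeta^{2})$, the function $S$ and its gradient
vanish on $\{w=0\}$. At $k=y/r$ we have $w=0$ and $\abs{u}\to1$. There $h$
agrees to first order with $h_{0}=-3\ip{k}{y}/\norm{y}$. Together with the
definition of $P_{5}$, this proves (a).

On $\mathcal D$, the derivatives of order $j$ of $\zeta$ in $(u,w)$ are
$\OO(N^{j+2})$. The derivatives of $S$ in $(u,w)$ of order at most four are
therefore $\OO(N^{14})$. Taylor expansion at $w=0$ gives, in a direction
$(u',w')$,
\[
\abs{D^{2}S}=\OO(N^{14})\big(\norm{w}^{2}\abs{u'}^{2}+\norm{w'}^{2}\big).
\]
On the ball $\norm{k}\leq3\Lambda$ we have $16\sigma\abs{u}^{2}\leq1$, so that
\begin{align*}
N^{-15}D^{2}h_{3}&\geq2\norm{w'}^{2}
-8\sigma\abs{u}\norm{w}\abs{u'}\norm{w'}+2\sigma\norm{w}^{2}\abs{u'}^{2}\\
&\geq\norm{w'}^{2}+\sigma\norm{w}^{2}\abs{u'}^{2}.
\end{align*}
For large $t$, both $S+h_{3}$ and $h_{4}$ are thus convex on this ball. There,
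$D_{k}^{2}h\geq D_{k}^{2}h_{0}\geq-(C/\Lambda)\id$ with an absolute constant
$C$.

Outside this ball, $h_{1}=h_{2}=0$. For $3\Lambda\leq\norm{k}\leq6\Lambda$, we
have $D_{k}^{2}h_{3}=\OO(B/N)$, while $D_{k}^{2}h_{4}$ is at least a fixed
positive multiple of $B\id$. So $D_{k}^{2}h\geq0$ there. For
$\norm{k}\geq6\Lambda$, we have $h=h_{4}$. Its Hessian is non-negative up to
$\norm{k}=\Lambda B$, and beyond that it has norm at most $C/\Lambda$, again
with an absolute constant. Fixing $\Lambda$ large gives $D_{k}^{2}h\geq-\id/4$
on $H$. Hence $D_{v}^{2}P\geq-(1/4+o(1))\eps\id$, which proves (b).

Lemma \ref{lm:fit} now gives the assertion with $q=q_{1}-\kappa/2$.
\end{proof}

\begin{remark}
For $\gamma<p/(1+p)$ and arbitrary bounded $A$, Theorem \ref{th:power} places
the worst-case exponent of \eqref{AHT} in $[q_{2},q_{1}[$. We do not know its
value.
\end{remark}

\section*{Appendix}
\renewcommand\thetheorem{A.\arabic{theorem}}\setcounter{theorem}{0}
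\renewcommand\theequation{A.\arabic{equation}}\setcounter{equation}{0}
We prove here the averaging inequality used in Theorem \ref{th:main}. It is a
form of Jensen's inequality for convex functions whose dependence on time is
almost quadratic. What matters is that the error does not depend on the size of
the function.

\begin{lemma}\label{lm:avg}
Let $\omega_{1},\dots,\omega_{m}>0$ be distinct, let
$\mathbf e(s)=(\cos\omega_{j}s,\sin\omega_{j}s)_{j\leq m}\in\RR^{2m}$, and let
$\KK$ be the closed convex hull of $\mathbf e(\RR)$. There exist $n,K>0$ and a
continuous function $a:[0,n]\to\ ]0,+\infty[$ with
\[
\int_{0}^{n}a(s)\d s=1,\qquad
\int_{0}^{n}a(s)s^{j}\mathbf e(s)\d s=0\quad(j=0,1,2),
\]
that have the following property. Let $h:[0,n]\times\KK\to\RR$ be continuous and
convex in its second argument, with $h(\cdot,0)=0$. Suppose that each
$h(\cdot,\xi)$ is within $\Delta$, in the uniform norm, of a polynomial of
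degree at most two. Then
\[
\int_{0}^{n}a(s)\,h(s,\mathbf e(s))\d s\geq-K\Delta.
\]
\end{lemma}
\begin{proof}
The closure $\mathbb G$ of $\mathbf e(\RR)$ is a compact subgroup of the torus.
Let $\mu$ be its Haar probability measure, whose support is $\mathbb G$. By the
Kronecker--Weyl theorem, for every continuous $\phi$,
\begin{equation}\label{eq:weyl}
\lim_{n\to\infty}\int_{0}^{1}\phi(\tau,\mathbf e(n\tau))\d\tau
=\int_{0}^{1}\!\int_{\mathbb G}\phi(\tau,\xi)\d\mu(\xi)\d\tau.
\end{equation}
The measure $\mu$ has mean zero and covariance $\id/2$. Hence $\KK/4$ contains a
closed ball $\mathbb B$ with center $0$ and radius $\varrho>0$.

Let $a_{n}$ be the projection of the constant $1$ onto the orthogonal complement
in $L^{2}(0,1)$ of the functions $\tau^{j}\mathbf e_{i}(n\tau)$, where $j\leq2$
and $i\leq2m$. By \eqref{eq:weyl}, the Gram matrix of these functions tends to
an invertible matrix, and their integrals tend to zero. So $a_{n}\to1$
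uniformly. We claim that for some large $n$, a multiple of $a_{n}(s/n)$ has the
required property.

Suppose not. After rescaling time, we obtain for all large $n$ functions $h_{n}$
on $[0,1]\times\KK$ that satisfy the hypotheses with errors $\Delta_{n}$ and
\[
I_{n}:=\int_{0}^{1}a_{n}(\tau)h_{n}(\tau,\mathbf e(n\tau))\d\tau<-n\Delta_{n}.
\]
Subtracting a function that is linear in $\xi$ and quadratic in $\tau$ changes
neither $I_{n}$ nor the hypotheses. We may thus assume that
$\abs{h_{n}(\cdot,\varrho b_{i})}\leq\Delta_{n}$ for the standard basis vectors
$b_{i}$. Let $M_{n}=\max_{[0,1]\times\mathbb B}\abs{h_{n}}$. Convexity gives
\begin{equation}\label{eq:ray}
h_{n}(\tau,\xi)\geq\theta^{-1}h_{n}(\tau,\theta\xi)\quad
\text{for $0<\theta\leq1$},
\end{equation}
so $h_{n}\geq-CM_{n}$ with $C=\sqrt m/\varrho$. It follows that $M_{n}>0$ and
$\Delta_{n}=o(M_{n})$. Dividing by $M_{n}$, we arrive at
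\[
M_{n}=1,\qquad\Delta_{n}\to0,\qquad h_{n}\geq-C,\qquad I_{n}<0.
\]

Fix $\xi_{0}\in\mathbb G$. We show that
$g_{n}=\max_{\tau}h_{n}(\tau,\xi_{0}/2)$ is bounded. Otherwise, along a
subsequence, $g_{n}\to+\infty$ and $h_{n}(\cdot,\xi_{0}/2)/g_{n}$ converges
uniformly to a polynomial with maximum $1$. For $\tau$ in a fixed interval and
$\xi\in\mathbb G$ with $\abs{\xi-\xi_{0}}\leq\varrho$, we then have
\[
h_{n}(\tau,\xi)\geq2h_{n}(\tau,\xi_{0}/2)-h_{n}(\tau,\xi_{0}-\xi)\geq g_{n}-1.
\]
By \eqref{eq:weyl} and the bound $h_{n}\geq-C$, this forces $I_{n}\to+\infty$,
which is impossible.

The convex functions $\max_{\tau}h_{n}(\tau,\cdot)$ are therefore pointwise
bounded on $\KK/2$, and hence locally uniformly bounded in its interior. As
$h_{n}\geq-C$, the functions $h_{n}(\tau,\cdot)$ are uniformly bounded and
uniformly Lipschitz continuous on $\KK/4$. Since $\Delta_{n}\to0$, a subsequence
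converges uniformly on $[0,1]\times\KK/4$ to a continuous function $h$. By
\eqref{eq:weyl} and \eqref{eq:ray} with $\theta=1/4$,
\[
\int_{0}^{1}\!\int_{\mathbb G}h(\tau,\xi/4)\d\mu(\xi)\d\tau\leq0.
\]
The inner integral is continuous in $\tau$ and non-negative by Jensen's
inequality, so it vanishes for every $\tau$. Let $\pi$ be a subgradient of
$h(\tau,\cdot)$ at $0$. The non-negative convex function
$h(\tau,\xi)-\ip{\pi}{\xi}$ then vanishes on $\mathbb G/4$, and hence on
$\KK/4$. Since $h(\tau,\varrho b_{i})=0$ for all $i$, we get $\pi=0$. Thus $h=0$
on $[0,1]\times\mathbb B$, contradicting $M_{n}=1$.
\end{proof}

\end{document}
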